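# Order Independence by Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Apt's theorem that every hereditary dominance relation on finite games is order independent. It consists of one chain of inclusions and uses neither Newman's Lemma nor any notion of confluence.

## 1 Introduction

Dominated strategies can be removed from a game in many orders, and one would like the final result to be the same for all of them. For finite games this was shown by Gilboa, Kalai and Zemel [1990] for strict dominance by a pure strategy, and by Osborne and Rubinstein [1994] for strict dominance by a mixed strategy.

Apt [2010] derived these and several other results from one theorem: on finite games, hereditarity of a dominance relation implies its order independence. His proof, the simplest we know of in the literature, shows that the elimination relation is weakly confluent and then applies the lemma of Newman [1942]. Later Luo, Qian and Qu [2020] treated transfinite eliminations, under a monotonicity condition imposed along elimination paths.

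The aim of this note is a simpler proof of Apt's theorem. We take two games that differ by one elimination step and run the elimination at full speed from each. Hereditarity makes the two resulting sequences interleave, so they have the same limit, and the theorem follows. No earlier result is used. In the conclusions we compare this argument with the known ones and say what it owes to them.

## 2 Dominance relations

The definitions are those of Apt [2010], written in set notation. Fix a finite strategic game with non-empty strategy sets $G_1,\ldots,G_n$, called the ***initial game***. Strategies of different players are regarded as distinct. The payoff functions are never used below, so we identify the game with the set $G := G_1\cup\cdots\cup G_n$. A ***restriction*** is a subset of $G$ containing at least one strategy of each player.

A ***dominance relation*** $D$ selects in each restriction $R$ a set $D_R\subseteq R$, whose elements are called ***$D$-dominated in $R$***. As in Apt [2010], it is required that every player has a strategy in $R$ that is not $D$-dominated. In other words,

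$$T(R) := R\setminus D_R$$

is again a restriction. Iterating $T$ is the elimination ***at full speed***. With $T^0(R):=R$, we denote its limit by

$$T^\omega(R) := \bigcap_{k\ge 0} T^k(R).$$

An elimination step $R\to_D R'$ removes from $R$ one or more of its $D$-dominated strategies. That is,

$$R\to_D R' \quad\text{iff}\quad R\neq R' \ \text{ and } \ R\supseteq R'\supseteq T(R).$$

An ***outcome*** is a restriction $R$ that is obtained from $G$ by finitely many steps and admits no further step. The latter condition means that $T(R)=R$. Each step removes a strategy, so in a finite game every iteration of $\to_D$ from $G$, continued as long as possible, ends in an outcome.

The relation $D$ is

- ***order independent*** if every initial game has exactly one outcome,
- ***hereditary*** if, in every initial game, $R\to_D R'$ implies $D_R\cap R'\subseteq D_{R'}$, i.e., a dominated strategy that survives a step remains dominated.

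## 3 Proof of order independence

**Theorem 1 (Apt).** *On finite games every hereditary dominance relation is order independent. The outcome for the initial game $G$ is $T^\omega(G)$.*

**Proof.** For all restrictions $A$ and $B$,

$$A\supseteq B\supseteq T(A)\quad\text{implies}\quad B\supseteq T(A)\supseteq T(B). \tag{1}$$

This is trivial if $A=B$. Otherwise $A\to_D B$, and hereditarity says that a strategy of $B$ that is undominated in $B$ is undominated in $A$.

The conclusion of (1) is its own premise, for the pair $B,\,T(A)$ in place of $A,\,B$. So if $R\to_D R'$, repeated use of (1) gives

$$R\supseteq R'\supseteq T(R)\supseteq T(R')\supseteq T^2(R)\supseteq T^2(R')\supseteq\cdots. \tag{2}$$

The odd and the even terms of a decreasing sequence have the same intersection, so $T^\omega(R)=T^\omega(R')$. Thus no step changes $T^\omega$. An outcome $R$ is reached from $G$ and satisfies $T(R)=R$, hence

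$$R=T^\omega(R)=T^\omega(G). \qquad\Box$$

The same proof yields two further facts.

### 3.1 Elimination at full speed

No order of elimination reaches the outcome in fewer steps than $T$ does.

**Corollary 1.** *Let $G$ be finite and $D$ hereditary. If some iteration of $\to_D$ from $G$ reaches the outcome in $m$ steps, then the outcome equals $T^m(G)$.*

**Proof.** Let $G=R^0\to_D\cdots\to_D R^m$ be this iteration. By (2), $T^{k+1}(R^j)\subseteq T^k(R^{j+1})$ for all $k\ge 0$ and $j<m$. Therefore

$$T^m(G)\subseteq T^{m-1}(R^1)\subseteq\cdots\subseteq R^m=T^\omega(G)\subseteq T^m(G). \qquad\Box$$

A round-by-round comparison of arbitrary and full speed elimination was made earlier by Gretlein [1983] and Østerdal [2003], for weak dominance in special classes of finite games.

### 3.2 Infinite games

Now allow infinite strategy sets and keep the other definitions. In particular, every player must still have an undominated strategy in every restriction, and an outcome must still be reached in finitely many steps.

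**Corollary 2.** *Under these conventions, if $D$ is hereditary, then a possibly infinite game $G$ has at most one outcome. If it exists, it equals $T^\omega(G)$.*

**Proof.** Finiteness was used only in Section 2, to show that an outcome exists. In the proof of Theorem 1 the limit $T^\omega(R)$ serves merely as a set and need not be a restriction. $\Box$

We make no claim about transfinite eliminations. For these see Apt [2007] and Luo, Qian and Qu [2020].

## 4 Conclusions

We proved order independence by exhibiting a set, $T^\omega(R)$, that no elimination step changes. For monotonic operators, order independence was already established in Apt [2007]. But $T$ need not be monotonic, even for strict dominance: a strictly dominated strategy becomes undominated once it is its player's only strategy. The chain (2) makes up for this.

The starting point (1) is not new. In choice theory it is known as the Aizerman property, see Moulin [1985]. It is also the first step of the proof in Apt [2010], where it takes the form that $R\to_D R'$ implies $R'=T(R)$ or $R'\to_D T(R)$. That proof continues with weak confluence, termination and Newman's Lemma. The lemma is in turn proved by taking an element with two normal forms, constructing a further normal form, distinguishing two cases and deriving an infinite descent. Here all of this is replaced by (2). One can shorten Apt's proof by turning Newman's argument into an induction on the size of the restriction. That version still needs finiteness for uniqueness, and its induction hypothesis concerns all iterations from all smaller restrictions.

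In rewriting theory, (1) is an instance of the triangle property of Takahashi [1995]. Applying that property twice gives the Z-property of Dehornoy and van Oostrom, see van Oostrom [2021] and Nagele, van Oostrom and Sternagel [2016, Lemma 12]. This is the closest precedent we know for the repeated use of (1). It offers another route to Theorem 1, again through confluence. As presented in Lemma 5 of the last paper, that route takes an induction to obtain monotonicity along reductions, a case analysis to obtain semi-confluence, and the general result that semi-confluence implies confluence.

What we add is the observation that for strategy elimination confluence can be bypassed. Elimination steps are inclusions, so it suffices to keep applying (1) and take the intersection. Two arbitrary iterations are never compared, and the outcome is obtained explicitly.
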